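\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bA}{\mathbf A}\newcommand{\bb}{\mathbf b}\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}\newcommand{\bw}{\mathbf w}\newcommand{\bu}{\mathbf u}
\newcommand{\be}{\mathbf e}\newcommand{\bX}{\mathbf X}\newcommand{\bG}{\mathbf G}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}\newcommand{\bN}{\mathbf N}
\newcommand{\E}{\mathbb E}\newcommand{\Pp}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathrm T}\newcommand{\F}{\mathrm F}\newcommand{\wh}{\widehat}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}\DeclareMathOperator{\re}{Re}

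\title{The optimal backward error for linear least squares problems with partially observed data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well an arbitrary $m\times n$ least squares problem can be solved when each matrix entry is observed with probability $p$ and the mask is drawn only once. Accuracy is measured by the componentwise backward error, averaged over the equations. We give a one-pass stochastic method whose backward error is $(n/m)^{\theta}$ up to logarithmic factors, where $\theta=\frac14\min\{1,p/(1-p)\}$. Nothing is assumed about the conditioning, coherence or distribution of the data, and their magnitudes enter only through a logarithm. We prove that no method attains a larger exponent. The problem therefore has a threshold at $p=1/2$.

{\bf Keywords}. linear least squares problem, partially observed data, componentwise backward error, stochastic mirror descent, lower bound

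{\bf AMS subject classifications}: 65F20, 65G50, 68W20, 62D10
\end{abstract}

\section{Introduction}
Stochastic row-action methods, such as randomized Kaczmarz \cite{SV}, solve the linear least squares problem
\begin{equation}\label{ls}\min_{\bx\in\R^n}\|\bA\bx-\bb\|_2,\qquad \bA\in\R^{m\times n},\quad m>n,\end{equation}
by reading one equation at a time. Du and Sun \cite{DS}, extending work of Ma and Needell \cite{MN}, asked how to solve (\ref{ls}) given only
\begin{equation}\label{pd}\wh\bA=[\delta_{ij}\bA_{ij}],\qquad \wh\bb=[\delta_i\bb_i],\end{equation}
where the $\delta_{ij}$ and $\delta_i$ are independent Bernoulli variables with known means $p>0$ and $q>0$, respectively. They removed the bias from the stochastic gradient and proved convergence to a neighborhood of $\bA^\dag\bb$.

That analysis averages over the mask anew at every step. For one fixed mask it is valid only until a row is revisited \cite{MN,SBDJ}, and the mean update vanishes at the solution of
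\begin{equation}\label{normal}\frac1{p^2}\left(\wh\bA^\T\wh\bA-(1-p)\diag(\wh\bA^\T\wh\bA)\right)\bx=\frac1{pq}\wh\bA^\T\wh\bb.\end{equation}
Error bounds for estimators of this kind are known for bounded rows \cite{CSS,HK,SBDJ} and for sub-Gaussian rows \cite{LW,WWBS}; see \cite{RB} for recent minimax results. They depend polynomially on the size of the rows, and one badly scaled equation can ruin the answer. For example, let $n=1$ and $\bA=\bb=[1,\ldots,1,m]^\T$. With probability at least $p(1-q)$, the solution of (\ref{normal}) is at most $1/(qm)$, although the true solution is $1$. We cannot simply normalize the rows, because the largest entries of a row may be the missing ones.

In this paper we ask what can be guaranteed for \emph{every} $\bA$ and $\bb$. A small forward error cannot be, since $\bA^\dag\bb$ may depend on entries that are never seen. We use the backward error instead. Let
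$$r_i(\bx)=\bA_{i,:}\bx-\bb_i,\qquad s_i(\bx)=\Big(\sum_{j=1}^n\bA_{ij}^2\bx_j^2+\bb_i^2\Big)^{1/2},\qquad \omega_i(\bx)=\min\left\{1,\frac{|r_i(\bx)|}{s_i(\bx)}\right\},$$
with $0/0=0$. The ratio $|r_i|/s_i$ is the smallest Euclidean norm of a vector of \emph{relative} changes to the $n+1$ entries of equation $i$ that makes $\bx$ satisfy it. The value $\omega_i=1$ amounts to giving up the equation. The quantity $\omega_i$ is invariant under row and column scaling, and it dominates the Oettli--Prager backward error of the equation \cite{OP}. An equation that is entirely missing cannot be controlled, so we average $\omega_i$ over $i$.

{\it Main contributions}. Put
$$\theta=\frac14\min\left\{1,\frac p{1-p}\right\}.$$
We give a method that reads each row of (\ref{pd}) at most once and returns a vector $\wh\bx$ with the following property (Theorem \ref{upper}). The equations split into two sets. On the first, the residual of $\wh\bx$ is at most a factor close to one times the least squares residual. On the second, $\wh\bx$ has mean backward error $(n/m)^\theta$, up to logarithmic factors. We then show that no method has a larger exponent, even if it is told the mask and all of $\bb$, and even if the system is consistent up to rounding errors (Theorem \ref{lower}). Thus, for backward error $\epsilon$, the number of rows needed per unknown is about $\epsilon^{-4}$ when $p\ge1/2$, and about $\epsilon^{-4(1-p)/p}$ when $p<1/2$. The probability $q$ affects only the constants.

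To our knowledge, no guarantee of this kind was known for any $p<1$. It is similar in spirit to the completion of most rows of an arbitrary low-rank matrix in \cite{KLLST}, but here the matrix may have full rank and no entry need be recoverable.

We borrow several tools. The ratio $p/(1-p)$ and its complex-analytic explanation come from lossy population recovery \cite{MS,PSW,DOS}, and the alternating weights below go back to Good and Toulmin \cite{GT}. Online optimization with a logarithmic barrier follows \cite{AHR,Ch}, and Gaussian rounding follows \cite{GW}. The new ingredients are a one-sided estimate of a normalized row (Lemma \ref{lem-G}), its use to learn the row and column scalings together, and a multiscale construction of hard instances in which the hidden large entries cancel (Lemma \ref{lem-c}).

{\it Organization of this paper}. Section 2 presents the method and its error analysis. Section 3 proves the matching lower bound, and Section 4 lists some remaining questions.

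{\it Notation}. We write $[m]=\{1,\ldots,m\}$, $d=n+1$, $\bz_i=[\bA_{i,:}\ \bb_i]^\T\in\R^d$, and $\wh\bz_i$ for the masked version of $\bz_i$. Its $j$th entry is observed with probability $p_j$, so $p_j=p$ for $j\le n$ and $p_d=q$. Let $p_0=\min\{p,q\}$. For symmetric matrices, $\langle\bX,\bG\rangle=\tr(\bX\bG)$, and $\preceq$ is the positive semidefinite order. The letters $C$ and $c$, with or without numerical subscripts, denote positive constants that depend only on $p$ and $q$ (and on $\theta'$ and $\vartheta$ in Section 3). We assume $m\ge3$.

We use one standard fact twice. Consider the sets $\{\bz:P(\bz,\mathbf a)>0\}$, $\mathbf a\in\R^k$, where each $P(\bz,\cdot)$ is a polynomial of degree at most three. By Warren's theorem \cite{Wa}, they cut at most $(CM)^k$ subsets from any $M$ points. Take a sample of size $M\ge2$, either i.i.d.\ or drawn without replacement from at most $2M$ points. The Vapnik--Chervonenkis inequality \cite{BLM} in the first case, and Hoeffding's inequality \cite{Ho} in the second, give
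\begin{equation}\label{vc}\E\sup_{\mathbf a}\,|\text{sample frequency}-\text{true frequency}|\le C\sqrt{k\log M/M}.\end{equation}

\section{Stochastic mirror descent for partially observed data}
The method is given a range $R\ge m$ and a residual level $\rho\ge1/R$. We assume that $\|\bz_i\|_2\le R$ for all $i$, and that some $\bx_\star$ and $\rho_1,\ldots,\rho_m\ge0$ satisfy
\begin{equation}\label{hyp}\|\bx_\star\|_2\le R,\qquad |r_i(\bx_\star)|\le\rho_i+m^{-2}s_i(\bx_\star),\qquad \sum_{i=1}^m\rho_i^2\le\rho^2.\end{equation}
Every problem (\ref{ls}) satisfies this for large enough $R$, with $\bx_\star=\bA^\dag\bb$ and any positive $\rho\ge\|\bA\bx_\star-\bb\|_2$. The term $m^{-2}s_i$ additionally allows relative rounding errors in the data. For a tolerance $\gamma\in[1/m,1]$, set
$$\ell=\log R,\qquad \beta=(n/m)^{2\theta},\qquad \varepsilon=C_0\ell^4\beta,\qquad \sigma^2=\frac{\gamma\rho^2}{m\varepsilon}.$$
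Theorem \ref{upper} is trivial if $\varepsilon>1$, so we assume $\varepsilon\le1$. Then $\sigma\ge R^{-2}$.

The right scaling of the columns depends on the unknown solution. We therefore iterate on a distribution of candidates. Let
$$\mathcal X=\{\bX\in\R^{d\times d}:\ \bX\succ\mathbf 0,\ \bX_{dd}=1,\ \tr\bX\le2R^2\}.$$
For $\bX\in\mathcal X$, let $\mathcal N(\bX)$ be the Gaussian law of $\bx\in\R^n$ under which $\bw=[\bx^\T\ {-1}]^\T$ satisfies $\E[\bw\bw^\T]=\bX$. For a row $\bz$ with entries $z_j$, define
$$y_j=\bX_{jj}^{1/2}|z_j|,\qquad Y^2=\sum_jy_j^2,\qquad v=\bz^\T\bX\bz,\qquad \phi_\lambda(\bX,\bz)=\frac{v}{\sigma^2+\lambda(v+Y^2)}.$$
The means of $r(\bx)^2$ and $s(\bx)^2$ under $\mathcal N(\bX)$ are $v$ and $Y^2$.

We want to estimate a matrix comparable to $\bz\bz^\T/(\sigma^2+v+Y^2)$. We build the estimate scale by scale. At scale $t$, the row should count only if no $y_j$ exceeds $t$. This event is not observable, but its indicator can be estimated from the number $N$ of \emph{observed} entries that exceed $t$. For $p\ge1/2$ let $a(N)=(1-1/p)^N$, with $0^0=1$. For $p<1/2$ let $h=(1-p)/p$ and
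$$a(N)=\frac1{2\pi\mathrm i}\int_{\re\zeta=h}\left(1-\frac2{p(\zeta+1)}\right)^{N}\beta^{1-\zeta}\,\frac{2\,\mathrm d\zeta}{\zeta^2-1}.$$
This is a real number, equal to the sum of the residues at $\pm1$.

Let $\wh y_j=\bX_{jj}^{1/2}|\wh z_j|$. For each $t$ in $\mathcal T=\{2^k\sigma:0\le k\le\lceil5\log_2R\rceil\}$, compute the following.
\begin{itemize}
\item[(i)] Let $N=\#\{j\le n:\wh y_j>t\}$. Put $\kappa=a(N)$ if $\wh y_d\le t$, and $\kappa=(1-1/q)a(N)$ otherwise.
\item[(ii)] If $\wh y_j>t$, put $b_j=u_j=0$ and $p_j'=p_j$. Otherwise put
$$b_j=\frac{\wh y_j^2}{2t^2},\qquad p_j'=\frac{p_j(1-b_j)}{1-p_jb_j},\qquad u_j=\frac{\wh z_j}{p_j't}.$$
\item[(iii)] With $\Pi=\prod_j(1-b_j)$, $\Lambda=16C_2^2\ell^2$ and $\bu=[u_j]$, put
$$\bU=\Pi\min\left\{1,\frac{\Lambda}{\bu^\T\bX\bu}\right\}\bu\bu^\T,\qquad \bV=\Pi\diag\left((1-p_j')u_j^2\right).$$
\end{itemize}
Here $\bU=\mathbf 0$ if $\bu=\mathbf 0$. The difference $\bU-\bV$ is a damped form of the corrected outer product in (\ref{normal}). Our stochastic gradient is
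\begin{equation}\label{G}\bG(\bX,\wh\bz)=\frac34\sum_{t\in\mathcal T}\big(\kappa(\bU-\bV)-\beta(\bU+\bV)\big).\end{equation}
It uses only $\wh\bz$, so missing entries need not be distinguished from zeros. Let
$$B(\bX,\bX')=\tr(\bX\bX'^{-1})-\log\det(\bX\bX'^{-1})-d,\qquad \alpha=\frac{\sqrt{n/m}}{4\Gamma},$$
where $\Gamma\ge1$ is given in Lemma \ref{lem-G}.

\begin{center}
\begin{tabular}{l}
\toprule {\bf Algorithm 1:} Stochastic mirror descent for the partially observed data (\ref{pd})\\
\midrule
\quad Initialize $\bX^1=\diag(R^2/n,\ldots,R^2/n,1)$ and $T=\lfloor m/2\rfloor$\\
\quad Draw $K\in[T]$ and an ordering $i_1,\ldots,i_m$ of the rows uniformly at random\\
\quad {\bf for} $k=1,\ldots,K-1$ {\bf do}\\
\qquad Set $\bG^k=\bG(\bX^k,\wh\bz_{i_k})$\\
\qquad Set $\bX^{k+1}=\argmin_{\bX\in\mathcal X}\ \alpha\langle\bG^k,\bX\rangle+B(\bX,\bX^k)$\\
\quad Return a sample $\wh\bx$ from $\mathcal N(\bX^K)$\\
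\bottomrule
\end{tabular}
\end{center}

The update is a ridge-regularized normal equation. Let $\mathbf H$ be the leading $n\times n$ block of $(\bX^k)^{-1}+\alpha\bG^k$, and let $\mathbf h$ consist of the first $n$ entries of its last column. Then $\mathcal N(\bX^{k+1})$ has covariance $(\mathbf H+\nu\bI)^{-1}$ and mean $(\mathbf H+\nu\bI)^{-1}\mathbf h$, where $\nu\ge0$ is the smallest value that meets the trace constraint. A step costs $O(n^3+n^2\ell)$ operations and the solution of one monotone scalar equation.

\subsection{Convergence analysis}
The first lemma says that $a(N)$ detects the absence of large entries. The second collects the properties of $\bG$, and the third describes one step of the iteration.

\begin{lemma}\label{lem-a}
We have $|a(N)|\le C\beta\sqrt{m/n}$. If $N$ is binomial with parameters $M\ge0$ and $p$, then $|\E[a(N)]-1_{\{M=0\}}|\le\beta$.
\end{lemma}
\begin{proof}
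If $p\ge1/2$, then $|a(N)|\le1=\beta\sqrt{m/n}$ and $\E[a(N)]=0^M$. Let $p<1/2$. On the line $\re\zeta=h$, the base of the $N$th power has modulus one, and $|\beta^{1-\zeta}|=\beta^{1-h}=\beta\sqrt{m/n}$. This gives the first claim. Taking the expectation replaces the $N$th power by $((\zeta-1)/(\zeta+1))^M$. Move the contour to the imaginary axis. The residue at $\zeta=1$ is $1_{\{M=0\}}$, and the remaining integral has modulus at most $\frac{\beta}{2\pi}\int_\R\frac{2\,\mathrm d\tau}{1+\tau^2}=\beta$.
\end{proof}

\begin{lemma}\label{lem-G}
Fix $\bX\in\mathcal X$ and $\bz$ with $\|\bz\|_2\le R$. If $C_2$ is large enough, then $\bG=\bG(\bX,\wh\bz)$ satisfies
\begin{align}
\|\bX^{1/2}\bG\bX^{1/2}\|_\F&\le\Gamma:=C\ell^3\beta\sqrt{m/n},\label{G1}\\
\E[\bG]&\preceq\frac{\bz\bz^\T}{\max\{\sigma,y_1,\ldots,y_d\}^2},\label{G2}\\
\langle\bX,\E[\bG]\rangle&\ge\phi_{10}(\bX,\bz)-C\ell^3\beta.\label{G3}
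\end{align}
\end{lemma}
\begin{proof}
Fix $t$. The matrices $\bU$ and $\bV$ are positive semidefinite. Since $b_j\le1/2$, we have $p_j'\ge p_0/2$. Also $\Pi\le\exp(-\sum_jb_j)$. Hence
\begin{equation}\label{traces}\langle\bX,\bU\rangle\le\Lambda,\qquad \langle\bX,\bV\rangle\le8p_0^{-2}\,\Pi\sum_jb_j\le8p_0^{-2}.\end{equation}
There are at most $C\ell$ scales, so (\ref{G1}) follows from Lemma \ref{lem-a}.

Call $j$ large if $y_j>t$. The number $\kappa$ depends only on the mask at the large indices, while $\bU$ and $\bV$ depend only on the mask at the other indices. They are therefore independent. Let $\bar\kappa=1$ if no index is large, and $\bar\kappa=0$ otherwise. Lemma \ref{lem-a} gives $|\E[\kappa]-\bar\kappa|\le\beta$; note that the factor for $j=d$ has mean zero if $d$ is large. It follows that
\begin{equation}\label{sandwich}\bar\kappa\,\E[\bU-\bV]-2\beta\,\E[\bU+\bV]\ \preceq\ \E[\kappa(\bU-\bV)-\beta(\bU+\bV)]\ \preceq\ \bar\kappa\,\E[\bU-\bV].\end{equation}

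Suppose now that no index is large. Let $\bar b_j$ and $\bar p_j$ be the values of $b_j$ and $p_j'$ when entry $j$ is observed, and let $\chi=\E[\Pi]=\prod_j(1-p_j\bar b_j)$. Reweight the law of the mask by $\Pi/\chi$, and write $\E'$ and $\Pp'$ for the new law. Under it the entries are still observed independently, now with probabilities $\bar p_j$. Therefore
$$\E'[\bu]=\bz/t,\qquad \E'\big[\bu\bu^\T-\diag((1-p_j')u_j^2)\big]=\bz\bz^\T/t^2.$$
The minimum in the definition of $\bU$ can only decrease $\bU$, so $\E[\bU-\bV]\preceq\bz\bz^\T/t^2$. Summing the right side of (\ref{sandwich}) over the scales $t\ge\max_jy_j$ gives (\ref{G2}).

Still assuming that no index is large, we claim that
\begin{equation}\label{onescale}\langle\bX,\E[\bU-\bV]\rangle\ge\frac v{t^2}\Big(1-\frac{v+Y^2}{t^2}\Big)_+-\frac1m.\end{equation}
Put $\wh v=\bu^\T\bX\bu$, $Z=\|\bX^{1/2}(\bu-\bz/t)\|_2$ and $W=2Y/(p_0t)$. Then
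$$\E'[Z^2]=\sum_j\frac{(1-\bar p_j)y_j^2}{\bar p_jt^2}\le W^2,\qquad \E'[\wh v]=\frac v{t^2}+\E'[Z^2].$$
The left side of (\ref{onescale}) equals $\chi\big(\E'[\min\{\wh v,\Lambda\}]-\E'[Z^2]\big)$, and $1-Y^2/t^2\le\chi\le\exp(-p_0^3W^2/8)$.

If $W^2\ge C_1\ell$ with $C_1$ large, then $Y>t$ and $\chi W^2\le1/m$, which proves (\ref{onescale}). Let $W^2<C_1\ell$. Changing the mask at $j$ changes $Z$ by at most $y_j/(\bar p_jt)$, and the squares of these numbers sum to at most $W^2$. The bounded differences inequality \cite{BLM} gives $\Pp'(Z>W+\tau)\le\exp(-2\tau^2/W^2)$. Thus $Z_0=C_2\ell$ satisfies
$$Z_0\ge\max\{1,W\},\qquad \E'[Z^21_{\{Z>Z_0\}}]\le\frac1{16m},\qquad \Lambda=16Z_0^2.$$
There are two cases.
\begin{itemize}
\item If $\sqrt v/t\le3Z_0$, then $\wh v>\Lambda$ forces $Z>Z_0$ and $\wh v\le16Z^2$. Hence $\E'[\min\{\wh v,\Lambda\}]\ge\E'[\wh v]-1/m$, and (\ref{onescale}) follows.
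\item If $\sqrt v/t>3Z_0$, then $\wh v\ge4Z_0^2$ with $\Pp'$-probability at least $1/2$. The left side of (\ref{onescale}) is then nonnegative, and the right side is $-1/m$.
\end{itemize}

It remains to sum over $t$. Put $w=v+Y^2$. If some index is large, then $(1-w/t^2)_+=0$. Let $t_*$ be the smallest number $2^k\sigma$, $k\ge0$, with $t_*^2\ge2w$. Then $t_*^2\le\sigma^2+8w$, and
$$\frac34\sum_{t=2^k\sigma,\ k\ge0}\frac1{t^2}\Big(1-\frac w{t^2}\Big)_+\ge\frac1{t_*^2}\Big(1-\frac w{t_*^2}\Big)\ge\frac1{t_*^2+2w}\ge\frac1{\sigma^2+10w}.$$
Since $v\le2R^4$ and $\max\mathcal T\ge R^3$, the scales outside $\mathcal T$ contribute at most $1/m$ after multiplication by $v$. Together with (\ref{traces})--(\ref{onescale}) and $\beta\ge1/m$, this proves (\ref{G3}).
\end{proof}

\begin{lemma}\label{lem-md}
For every $\bX_\star\in\mathcal X$,
$$\alpha\langle\bG^k,\bX^k-\bX_\star\rangle\le B(\bX_\star,\bX^k)-B(\bX_\star,\bX^{k+1})+\alpha^2\Gamma^2.$$
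\end{lemma}
\begin{proof}
The optimality condition for $\bX^{k+1}$ gives
$$\alpha\langle\bG^k,\bX^{k+1}-\bX_\star\rangle\le B(\bX_\star,\bX^k)-B(\bX_\star,\bX^{k+1})-B(\bX^{k+1},\bX^k).$$
Let $\bM=\alpha(\bX^k)^{1/2}\bG^k(\bX^k)^{1/2}$, so that $\|\bM\|_\F\le\alpha\Gamma\le1/4$. The maximum of $\alpha\langle\bG^k,\bX^k-\bX\rangle-B(\bX,\bX^k)$ over $\bX\succ\mathbf 0$ is $\tr\bM-\log\det(\bI+\bM)\le\|\bM\|_\F^2$. Apply this to $\bX=\bX^{k+1}$ and add the two inequalities.
\end{proof}

We can now prove the first of our two main results.

\begin{theorem}\label{upper}
Assume $\|\bz_i\|_2\le R$ for all $i$, and assume (\ref{hyp}). Let $\wh\bx$ be the output of Algorithm 1. There is a random set $\mathcal I\subseteq[m]$ such that
$$\E\Big[\sum_{i\in\mathcal I}r_i(\wh\bx)^2\Big]\le(1+9\gamma)\rho^2,\qquad
\E\Big[\frac1m\sum_{i\notin\mathcal I}\omega_i(\wh\bx)\Big]\le\frac{C\log^4R}{\gamma}\Big(\frac nm\Big)^{\theta}.$$
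\end{theorem}
\begin{proof}
For the analysis, let the iteration run for $T$ steps.

{\it Step 1: the next row.} Let $\bw_\star=[\bx_\star^\T\ {-1}]^\T$ and $\bX_\star=\bw_\star\bw_\star^\T+R^{-7}\diag(1,\ldots,1,0)$. Then $\bX_\star\in\mathcal X$ and $\det\bX_\star=R^{-7n}$. Writing $B_k=B(\bX_\star,\bX^k)$, we obtain $B_1\le10n\ell$. For each $j$, the Cauchy--Schwarz inequality and the bound $2\log\lambda\le\lambda$ give
$$\frac{(\bw_\star)_j^2}{\bX^k_{jj}}\le\bw_\star^\T(\bX^k)^{-1}\bw_\star\le\tr\big(\bX_\star(\bX^k)^{-1}\big)\le2(B_k+d).$$
Hence $s_i(\bx_\star)^2\le2d(B_k+d)\max_jy_j^2$, where $y_j$ is computed from $\bX^k$ and $\bz_i$. By (\ref{hyp}),
$$r_i(\bx_\star)^2\le(1+\gamma)\rho_i^2+2m^{-3}s_i(\bx_\star)^2.$$

The mask of row $i_k$ is independent of the ordering and of $\bX^k$. We may therefore apply Lemma \ref{lem-G} conditionally. By (\ref{G2}) and $R^{-7}\|\bz_i\|_2^2/\sigma^2\le1/m$,
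$$\E\langle\bG^k,\bX_\star\rangle\le(1+\gamma)\frac{\rho^2}{m\sigma^2}+\frac{4\,\E[B_k]}{m^2}+\frac5m.$$
Put $f_k=\E[\phi_{10}(\bX^k,\bz_{i_k})]\ge0$ and $\lambda=1+4\alpha/m^2$. Lemma \ref{lem-md} and (\ref{G3}) yield
$$\alpha f_k\le\lambda\,\E[B_k]-\E[B_{k+1}]+\alpha\Big((1+\gamma)\frac{\rho^2}{m\sigma^2}+C\ell^3\beta+\alpha\Gamma^2\Big).$$
Multiply by $\lambda^{-k}$ and sum over $k\in[T]$. We have $\lambda^T\le1+\gamma$, and both $\alpha\Gamma^2$ and $B_1/(\alpha T)$ are at most $C\ell^4\beta$. Thus
\begin{equation}\label{regret}\frac1T\sum_{k=1}^Tf_k\le(1+\gamma)^2\frac{\rho^2}{m\sigma^2}+C\ell^4\beta.\end{equation}

{\it Step 2: all rows.} Let
$$\psi_i(\bx,\bX)=\frac{r_i(\bx)^2}{\sigma^2+10(r_i(\bx)^2+Y_i^2)},$$
where $v_i$ and $Y_i$ denote $v$ and $Y$ for the row $\bz_i$. Under $\mathcal N(\bX)$, the residual $r_i$ is Gaussian with $\E[r_i^2]=v_i$ and $\E[r_i^4]\le3v_i^2$. The Cauchy--Schwarz and Jensen inequalities give, respectively,
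\begin{equation}\label{jensen}\phi_{30}(\bX,\bz_i)\le\E_{\bx\sim\mathcal N(\bX)}[\psi_i(\bx,\bX)]\le\phi_{10}(\bX,\bz_i).\end{equation}
The condition $\psi_i>\tau$ is a cubic inequality in $\bx$, the diagonal of $\bX$, and $\tau$. The set $\{i_k,\ldots,i_m\}$ is uniformly random and has at least $m/2$ elements. Apply (\ref{vc}) and integrate over $\tau\in[0,1]$. This shows that the averages of $\psi_i$ over this set and over $[m]$ differ, uniformly in $(\bx,\bX)$, by at most $C\ell\beta$ in expectation.

Given the first $k-1$ steps, $i_k$ is uniform on this set. So (\ref{regret}) and (\ref{jensen}) imply, for a large enough choice of $C_0$,
\begin{equation}\label{key}\E\Big[\frac1m\sum_{i=1}^m\phi_{30}(\bX^K,\bz_i)\Big]\le(1+\gamma)^2\frac{\rho^2}{m\sigma^2}+\varepsilon\le\frac{5\varepsilon}\gamma.\end{equation}

{\it Step 3: the output.} From now on $\bX=\bX^K$. Define
$$\mathcal I=\{i:30(v_i+Y_i^2)\le\gamma\sigma^2\}.$$
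For $i\in\mathcal I$ we have $v_i\le(1+\gamma)\sigma^2\phi_{30}(\bX,\bz_i)$. By (\ref{key}),
$$\E\Big[\sum_{i\in\mathcal I}r_i(\wh\bx)^2\Big]\le(1+\gamma)^3\rho^2+(1+\gamma)\gamma\rho^2\le(1+9\gamma)\rho^2.$$

For $i\notin\mathcal I$ we have $Y_i>0$, and $h_i=\min\{1,\sqrt{v_i}/Y_i\}$ satisfies $h_i^2\le120\,\phi_{30}(\bX,\bz_i)/\gamma$. Condition on $\bX$. Every real Gaussian variable $g$ with $\E[g^2]=1$, centered or not, satisfies $\Pp(|g|\le\tau)\le C\tau$. If $s_i(\wh\bx)\le\tau Y_i$, then the indices $j$ with $\bw_j^2\le2\tau^2\bX_{jj}$ carry at least half of the sum $Y_i^2=\sum_jy_j^2$. Markov's inequality therefore gives $\Pp(s_i(\wh\bx)\le\tau Y_i)\le C\tau$.

Moreover, $|r_i(\wh\bx)|\le C\sqrt{\ell v_i}$ with probability at least $1-1/m$. If $h_i<1$, it follows that
$$\E[\omega_i(\wh\bx)\mid\bX]\le\frac2m+\int_{1/m}^1\Pp\Big(s_i(\wh\bx)\le\frac{C\sqrt\ell\,h_iY_i}\tau\Big)\mathrm d\tau\le\frac2m+C\ell^{3/2}h_i.$$
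The final bound also holds if $h_i=1$. By (\ref{key}) and the Cauchy--Schwarz inequality, the expectation of $\frac1m\sum_{i\notin\mathcal I}h_i$ is at most $C\sqrt\varepsilon/\gamma$. Since $\sqrt\varepsilon=C\ell^2(n/m)^\theta$, the second claim follows.
\end{proof}

A forward error bound follows in the usual way. The number $\kappa_\star$ below is a version of Skeel's condition number \cite{Sk} in which a fraction $\tau$ of the equations must detect each error. It is invariant under row and column scaling.

\begin{corollary}
In the setting of Theorem \ref{upper}, let $\gamma=1$, $\bA\bx_\star=\bb$ and $\rho\le\min_is_i(\bx_\star)$, and suppose that $\bx_\star$ has no zero entry. Put $\|\mathbf h\|_\star=\max_j|\mathbf h_j/(\bx_\star)_j|$. Let $\kappa_\star\ge1$, and suppose that for each $\mathbf h\in\R^n$ at least $\tau m$ rows satisfy $|\bA_{i,:}\mathbf h|\ge s_i(\bx_\star)\|\mathbf h\|_\star/\kappa_\star$. Then
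$$\E\big[\min\{1,\|\wh\bx-\bx_\star\|_\star\}\big]\le\frac{C\kappa_\star\log^4R}{\tau}\Big(\frac nm\Big)^\theta.$$
\end{corollary}
\begin{proof}
Let $e=\|\wh\bx-\bx_\star\|_\star$, so that $s_i(\wh\bx)\le(1+e)s_i(\bx_\star)$. For at least $\tau m$ rows, both $\omega_i(\wh\bx)$ and $|r_i(\wh\bx)|/\rho$ are at least $\min\{1,e\}/(2\kappa_\star)$. Now use Theorem \ref{upper}, whose first bound gives $\E[\frac1m\sum_{i\in\mathcal I}|r_i(\wh\bx)|/\rho]\le\sqrt{10/m}$.
\end{proof}

\section{Optimality of the exponent}
We construct two families of systems that have no common approximate solution and look alike after masking. A quarter of the rows are exact equations of moderate size, and they differ slightly between the two families. The other rows contain very large entries. When those entries are missing, such a row resembles a moderate one and hides the difference. The difficulty is that the large entries must cancel, so that the row is still a valid equation up to rounding.

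A \emph{count vector} $\bN=(N_1^+,N_1^-,\ldots,N_J^+,N_J^-)$ has nonnegative integer entries, with sum $|\bN|$. The pair $(N_j^+,N_j^-)$ is its $j$th \emph{level}. We call $\bN$ \emph{balanced} if $\bN\ne\mathbf 0$ and $N_j^+=N_j^-$ at the highest nonzero level. \emph{Thinning} at rate $p'$ replaces each count $N$ by an independent binomial variable with parameters $N$ and $p'$. It acts linearly on signed measures $c=(c_\bN)$, and we write $\tilde c$ for the image of $c$. If $c$ has generating function $F(\xi)$, then $\tilde c$ has generating function $F(1-p'+p'\xi)$, with the substitution made in every variable.

\begin{lemma}\label{lem-c}
Let $0<p<1$ and $\vartheta>\theta$. There are $J\ge1$, $p'\in(p,1)$ and $\tau>1$ with the following property. For all large $M$ there is a real signed measure $c$ with $c_{\mathbf 0}=1$, otherwise supported on balanced vectors, such that
$$|c_\bN|\le CM^{2\vartheta}\tau^{-|\bN|},\qquad |\tilde c_\bN|\le CM^{2\vartheta-1/2}\tau^{-|\bN|}.$$
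\end{lemma}
\begin{proof}
If $p\ge1/2$, take the unit mass at $\mathbf 0$. Let $p<1/2$ and $h=(1-p)/p$, so that $\theta=1/(4h)$. Choose $\epsilon>0$ with $(1+2\epsilon)\theta\le\vartheta$ and $h_1:=1+\epsilon<h_2:=h-\epsilon$. Define $\mu$ by $e^{\mu h}=\sqrt M$.

In each variable we also use the coordinate $\zeta=(1+\xi)/(1-\xi)$. For $a\ge0$, the condition $\re\zeta>a$ describes the open disk $D_a$ whose diameter is the interval $(\frac{a-1}{a+1},1)$. In particular, $D_0$ is the unit disk. Let $\|U\|_a$ be the supremum of $|U|$ when all variables lie in $D_a$.

For an analytic $U$ with $\|U\|_0<\infty$, define
$$\mathcal SU(\zeta)=\frac1{2\pi\mathrm i}\int_{\re w=w_0}U(\zeta+w\mathbf 1)\,e^{\mu w+w^2}\,\frac{\mathrm dw}w,$$
where $w$ is added to every coordinate. The result is analytic, depends only on the variables of $U$, and is independent of $w_0>0$. Take first $w_0=h_1$, and then $w_0=1/\mu$. Finally, for variables in $D_{h_2}$, move the contour to $w_0=h_1-h_2<0$, which picks up the residue $U(\zeta)$. The three choices give
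\begin{equation}\label{split}
\begin{gathered}\|\mathcal SU\|_0\le Ce^{\mu h_1}\|U\|_{h_1},\qquad \|\mathcal SU\|_{h_1}\le C\mu\|U\|_{h_1},\\ \|U-\mathcal SU\|_{h_2}\le Ce^{-\mu(h_2-h_1)}\|U\|_{h_1}.\end{gathered}
\end{equation}

Since $h_1>1$, the closure of $D_{h_1}$ lies in the open right half-plane. Products of two of its points thus lie in a compact annular sector that avoids $(-\infty,0]$. By Runge's theorem, there is a polynomial $g_0$ with $g_0(0)=1$ and $|g_0|\le1/2$ on this sector. Let $g=g_0^{\lceil c_1\mu\rceil}$, where $c_1$ is so small that $|g|\le Ce^{\epsilon\mu}$ on the unit disk. Define
$$T_0=1,\qquad U_j=T_{j-1}\,g(\xi_j^+\xi_j^-),\qquad T_j=\mathcal SU_j,$$
and
\begin{equation}\label{tele}F=1+\sum_{j=1}^JT_{j-1}\big(g(\xi_j^+\xi_j^-)-1\big)=T_J+\sum_{j=1}^J(U_j-T_j).\end{equation}
The function $T_{j-1}$ depends only on levels below $j$. So the first expression in (\ref{tele}) shows that $F$ has constant term $1$, and that every other monomial of $F$ has a balanced exponent.

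For large $\mu$, the second bound in (\ref{split}) gives by induction
$$\|T_j\|_{h_1}\le(C\mu2^{-c_1\mu})^j\le2^{-jc_1\mu/2},\qquad \|U_j\|_{h_1}\le1.$$
Fix $J$ with $2^{-Jc_1/2}\le e^{-h}$. The two expressions in (\ref{tele}), with the other two bounds in (\ref{split}), now yield
$$\|F\|_0\le Ce^{\mu(1+2\epsilon)}\le CM^{2\vartheta},\qquad \|F\|_{h_2}\le Ce^{-\mu(h_2-h_1)}\le CM^{2\vartheta-1/2}.$$

Finally, note that $1-2p=\frac{h-1}{h+1}>\frac{h_2-1}{h_2+1}$. If $\tau>1$ is close to $1$ and $p'>p$ is close to $p$, then $|\xi|\le\tau$ implies $\xi/\tau^2\in D_0$ and $(1-p'+p'\xi)/\tau^2\in D_{h_2}$. Let $c$ consist of the real parts of the Taylor coefficients of $F(\xi/\tau^2)$. Cauchy's estimates on the polydisk of radius $\tau$ give both claims.
\end{proof}

\begin{theorem}\label{lower}
Let $0<p<1$ and $\theta'>\theta$. There is a constant $C$ such that the following holds whenever $m\ge Cn$ and $n\ge C\log m$. For every method, possibly randomized, that receives $\wh\bA$ and its mask, there is a problem with $\bb=[1,\ldots,1]^\T$ for which the output $\wh\bx$ satisfies
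$$\E\Big[\frac1m\sum_{i=1}^m\omega_i(\wh\bx)\Big]\ge\Big(\frac nm\Big)^{\theta'}.$$
This problem has $\|\bz_i\|_2\le R=m^C$ for all $i$, and it satisfies (\ref{hyp}) with all $\rho_i=0$.
\end{theorem}
\begin{proof}
We may assume $\theta'<1$. Fix $\vartheta\in(\theta,\theta')$ and take $J,p',\tau$ from Lemma \ref{lem-c}. Let $k=\lceil C_1\log(m/n)\rceil$.

We make $\bA$ block diagonal, with $\lfloor n/((2J+4)k)\rfloor$ blocks of $(2J+4)k$ columns each; any remaining columns are zero. Each block has $M$ or $M-1$ rows, where $m/n\le M\le Ckm/n$. Each block receives an independent uniform sign. Given the signs, the rows are independent, and they are identically distributed within a block. We now describe one block.

{\it Step 1: the rows.} Divide the columns into $2J+4$ groups of size $k$. Two of the groups are called $\mathcal G_+$ and $\mathcal G_-$. The others correspond to the entries of a count vector with $J+1$ levels. A row is generated from such a vector $\bN$ and a pair $\be=(e_+,e_-)\in\R^2$ as follows.
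\begin{itemize}
\item Let $f_j$ be independent with density $\varphi(u)\propto(\sin u/u)^6$. For $j\in\mathcal G_\pm$, the entry is $f_j-\bar f_\pm+(1+e_\pm)/k$, where $\bar f_\pm$ is the mean of the $f_j$ over $\mathcal G_\pm$. These entries sum to $1+e_\pm$.
\item Let $L=m^6$. In the group that corresponds to $N_j^\pm$, place $N_j^\pm$ copies of $\pm L^j$ at independent uniform positions. Copies that share a position are added.
\end{itemize}
Let $\bx^\pm$ be zero on $\mathcal G_\mp$ and one on the other columns of the block.

We next choose the law of $(\bN,\be)$. Put $\eta=c_2M^{-\vartheta}$ with $c_2$ small. Let $\lambda_\pm$ be the law of $\be$ under which $e_\pm=0$ and $e_\mp$ is uniform on $\{-\eta,\eta\}$. The Fourier transform of $\varphi$ has compact support, so there is a real even Schwartz function $\Phi$ with $\Phi*\varphi=\varphi$. Let
$$\nu=(\lambda_+-\lambda_-)*(\Phi\otimes\Phi).$$
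This function has integral zero. By Taylor's theorem, $|\nu|\le C\eta^2\varrho$, where $\varrho$ is the probability density on $\R^2$ proportional to $(1+\|\be\|_2)^{-4}$.

Let $1_{\mathbf 0}$ be the unit mass at $\bN=\mathbf 0$, and extend the measure $c$ of Lemma \ref{lem-c} by a zero level $J+1$. The signed measure $\Delta=(c-1_{\mathbf 0})\otimes\nu$ has total mass zero. Its positive and negative parts $\Delta^\pm$ have mass at most $C\eta^2M^{2\vartheta}\le1$.

Let $\pi$ be the law of $\bN$ under which level $J+1$ equals $(1,1)$ and the other counts are independent geometric variables with a large constant mean. A thinned geometric variable is geometric. Hence $\tilde\pi_\bN\ge c_3\tau^{-|\bN|}$ whenever level $J+1$ of $\bN$ is zero. In a block with sign $\pm$, we draw $(\bN,\be)$ from
$$P_\pm=\tfrac14\,1_{\mathbf 0}\otimes\lambda_\pm+\tfrac14\Delta^\pm+w\,\pi\otimes\varrho.$$
The normalizing weight $w\ge1/2$ is the same for both signs.

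With probability at least $1-Cm^{-5}$, all of the numbers $|\bN|$, $|e_\pm|$ and $|f_j|$ in the whole matrix are at most $m^3$. On this event the row norms are at most $m^C$. Let $\bx_\star$ equal $\bx^\pm$ in each block, according to its sign, and zero on the remaining columns. A row with $\bN=\mathbf 0$ has $r_i(\bx_\star)=0$. In any other row $\bN$ is balanced. If $j$ is its highest nonzero level, then
$$|r_i(\bx_\star)|\le2m^3L^{j-1},\qquad s_i(\bx_\star)\ge L^j.$$
So (\ref{hyp}) holds with all $\rho_i=0$.

{\it Step 2: the sign is hidden.} Call the mask of a row regular if at most $p'k$ entries are observed in each group. By Hoeffding's inequality, if $C_1$ is large, all masks in a block are regular with probability at least $7/8$.

Fix a regular mask. In the group of $N_j^\pm$, the number of copies at observed positions is binomial with rate at most $p'$, and these copies are placed uniformly among the observed positions. In $\mathcal G_\pm$ some index $j_\pm$ is missing, and the other entries depend on $f_{j_\pm}$ and $e_\pm$ only through $f_{j_\pm}-e_\pm$. The observed row can therefore be generated, without knowing the sign, from the thinned vector $\bN$ and the two differences $f_{j_\pm}-e_\pm$. Let $\widetilde P_\pm$ be the joint law of these quantities.

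A tilde on a measure in $\be$ will denote convolution with $\varphi\otimes\varphi$. Since $\Phi*\varphi=\varphi$, we have $\tilde\lambda_+-\tilde\lambda_-=\tilde\nu$. Hence
$$\widetilde P_+-\widetilde P_-=\tfrac14\,\tilde c\otimes\tilde\nu,\qquad \widetilde P_-\ge\tfrac12\,\tilde\pi\otimes\tilde\varrho,\qquad |\tilde\nu|\le C\eta^2\tilde\varrho.$$
By Lemma \ref{lem-c},
$$\chi^2(\widetilde P_+\,\|\,\widetilde P_-)\le C\eta^4\sum_{\bN:\,\tilde c_\bN\ne0}\frac{\tilde c_\bN^2}{\tilde\pi_\bN}\le C\eta^4M^{4\vartheta-1}=\frac{Cc_2^4}M.$$
For small $c_2$, Pinsker's inequality shows that the two laws of the observed block are within total variation distance $1/4$. The other blocks are independent of this one. Consequently, every guess of the sign is wrong with probability at least $3/8$.

{\it Step 3: no vector fits both signs.} Fix $\bx$. Let $\bar x_\pm$ be its mean on $\mathcal G_\pm$, and put
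$$S=\sum_\pm\sum_{j\in\mathcal G_\pm}(\bx_j-\bar x_\pm)^2,\qquad Q=1+S+k(\bar x_+^2+\bar x_-^2).$$
Consider a row with $\bN=\mathbf 0$ in a block with sign $\pm$. Then
$$\E_\pm[r(\bx)^2]=\E[f_1^2]\,S+(\bar x_++\bar x_--1)^2+\eta^2\bar x_\mp^2,\qquad \E_\pm[s(\bx)^2]\le CQ.$$
Since $1\le3\big((\bar x_++\bar x_--1)^2+\bar x_+^2+\bar x_-^2\big)$, at least one sign satisfies $\E_\pm[r(\bx)^2]\ge c\eta^2Q/k$. We call such a sign bad for $\bx$.

The residual is a constant plus a linear combination of independent symmetric variables with bounded kurtosis. Hence $\E_\pm[r^4]\le C(\E_\pm[r^2])^2$. Apply the Paley--Zygmund inequality to $r^2$ and Markov's inequality to $s^2$. Under a bad sign, the event
\begin{equation}\label{badrow}\bN=\mathbf 0\quad\text{and}\quad r(\bx)^2>c_4\,\eta^2s(\bx)^2/k\end{equation}
then has probability at least a constant $c_5$.

The inequality in (\ref{badrow}) is quadratic in $2k$ entries of $\bx$, and $k\log M/M$ is small when $m/n$ is large. So (\ref{vc}) shows that, with probability at least $7/8$, the following holds for all $\bx$ at once: if the true sign is bad for $\bx$, then a fraction $c_5/2$ of the rows of the block satisfy (\ref{badrow}).

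Choose a sign that is bad for $\wh\bx$, and guess the opposite one. By Step 2, the true sign is bad for $\wh\bx$ with probability at least $3/8$. Therefore, with probability at least $1/4$, a fraction $c_5/2$ of the rows of the block have $\omega_i(\wh\bx)\ge c\eta/\sqrt k$. Averaging over the blocks gives
$$\E\Big[\frac1m\sum_i\omega_i(\wh\bx)\Big]\ge\frac{c\eta}{\sqrt k}\ge\frac{c}{k^{\vartheta+1/2}}\Big(\frac nm\Big)^{\vartheta}\ge2\Big(\frac nm\Big)^{\theta'}$$
when $m/n$ is large. The exceptional event of Step 1 contributes at most $Cm^{-5}$ to this expectation. Hence some fixed matrix outside that event satisfies the claim.
\end{proof}

The set $\mathcal I$ in Theorem \ref{upper} offers no way around this bound. Here $s_i\ge1$, so $\frac1m\sum_{i\in\mathcal I}\omega_i\le(\frac1m\sum_{i\in\mathcal I}r_i^2)^{1/2}$, which is negligible for $\rho=1/R$. Thus the exponent in Theorem \ref{upper} cannot be increased for any $p\in(0,1)$.

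\section{Concluding remarks}
One partially observed copy of an arbitrary least squares problem determines a solution with mean componentwise backward error $(n/m)^\theta$, up to logarithmic factors, and the exponent $\theta=\frac14\min\{1,p/(1-p)\}$ is optimal. Below $p=1/2$, the obstacle is that a row whose large entries are missing cannot be told apart from a row that has none.

Some questions remain. Our hard instances are consistent only up to relative errors $m^{-2}$. Any other fixed power can be obtained by increasing $L$, but we do not know the optimal exponent for exactly consistent systems given in infinite precision. We also do not know whether the dependence on $\log R$ can be removed, or whether $O(n)$ storage suffices in place of $O(n^2)$. Finally, the constants in Algorithm 1 were chosen for the proofs, and we have not tested the method numerically.

\end{document}
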